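# Distributionally robust chance constrained geometric optimization with random exponents: the complexity of approximate feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies geometric programs whose exponents or logarithmic coefficients are random. Three groups of uncertainty sets are treated: sets with ellipsoidal support, sets with a known mean and a covariance bound, and Kullback–Leibler balls around a normal distribution. The task is to check a chance constraint with $I$ monomials at a given design, up to a factor on its right-hand side and a tolerance on its probability.

For each group, we prove lower bounds for a single individual constraint. Under the gap exponential time hypothesis, no polynomial time algorithm achieves a factor $I^{o(1)}$. Under the exponential time hypothesis, no constant factor is achievable in time $\exp(O(\log^q L))$ with $q<4/3$, where $L$ is the input length. For ellipsoidal support, any $q<3/2$ would give a randomized subexponential approximation scheme for the spectral norm of cubic forms.

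Conversely, for each fixed $\gamma>0$, the factor $I^\gamma$ is achievable in polynomial time, even for joint constraints. For the third group this algorithm is randomized, and it requires the radius and the risk level to be at most polynomial multiples of the tolerance.

**Keywords:** Distributionally robust optimization; Chance constraints; Geometric programming; Random exponents; Hardness of approximation

## 1 Introduction

A geometric program minimizes a posynomial subject to upper bounds on other posynomials:

$$(GP)\qquad \min_{t\in\mathbb R^M_{++}} g_0(t)\quad\text{s.t.}\quad g_k(t)=\sum_{i=1}^{I_k}c_i^k\prod_{j=1}^M t_j^{a_{ij}^k}\le 1,\quad k=1,\dots,K.$$

**Example:** Suppose that the weight of a structure is a sum of power laws in its dimensions, each fitted by regression on logarithmic data. The fit provides a mean, a covariance matrix and a confidence ellipsoid for the vector $(\log c,a)$. The exponents are then uncertain, and so are the coefficients on a multiplicative scale.

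When the distribution $F$ of the data is only known to lie in a set $\mathcal F$, Liu, Lisser and Chen (2022) propose the model

$$(JRGP)\qquad \min_t\ \sup_{F\in\mathcal F}\mathbb E_F[g_0(t)]\quad\text{s.t.}\quad \inf_{F\in\mathcal F}\mathbb P_F\big(g_k(t)\le1,\ k=1,\dots,K\big)\ge1-\epsilon .$$

The chance constraint is *individual* if $K=1$ and *joint* in general. Their reformulations put moment or divergence information on the coefficients, which enter linearly. Random exponents are admitted through an explicit list of scenarios. We ask what happens when such information is put on the exponents themselves.

Let $\log c_i^k$ and $a_{ij}^k$ be affine functions of a random vector $\xi\in\mathbb R^d$. At a fixed design, after numbering all monomials from $1$ to $I$, the constraint functions become

$$g_k(\xi)=\sum_{i\in\mathcal I_k}\exp(b_i+v_i^\top\xi),\qquad g(\xi)=\max_k g_k(\xi).\tag{1}$$

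Every function of this form arises from deterministic coefficients and random exponents, with one design variable at $t=e$. It also arises from deterministic exponents and random coefficients. Put

$$V(s)=\sup_{F\in\mathcal F}\mathbb P_F\big(g(\xi)>s\big).$$

The design is feasible exactly when $V(1)\le\epsilon$.

**Definition.** An *$\alpha$-test* receives rational data $b_i,v_i$ with $I\ge2$, the parameters of $\mathcal F$, a risk level $\epsilon$, and a tolerance $0<\delta\le\min\{\epsilon,1-\epsilon\}$. It must accept if $V(1)\le\epsilon$ and reject if $V(\alpha)\ge\epsilon+\delta$. The bit length of its input is denoted by $L$.

This is a weak requirement. Consider the one-variable program $\min\{s:V(s)\le\epsilon\}$, which is an instance of $(JRGP)$. Any method that returns a feasible solution within a factor $\alpha$ of its optimum gives an $\alpha$-test.

Our lower bounds use two standard hypotheses. The exponential time hypothesis (ETH) says that 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$ for some $c>0$. Gap-ETH says the same about distinguishing satisfiable formulas with $O(n)$ clauses from those in which every assignment violates a fixed positive fraction of the clauses. We call a class of constraints *hard* if both statements below hold.

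- **(H1)** Under Gap-ETH, there are $c,\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$, no $I^\gamma$-test runs in time $O(L^{c\gamma^{-1/3}})$. Moreover, no $I^{o(1)}$-test runs in polynomial time.
- **(H2)** Under ETH, for $0<p<1$ and $1\le q<(4-p)/3$, no $\exp(\log^p I)$-test runs in time $\exp(O(\log^q L))$.

The reductions behind (H1) and (H2) are deterministic. They also exclude randomized tests if the hypotheses are assumed for randomized algorithms.

The main result is that individual constraints are hard for all three groups of uncertainty sets (Theorems 1, 4 and 6). Theorem 3 raises the exponent $4/3$ to $3/2$ for ellipsoidal support, unless tensor spectral norms can be approximated in subexponential time.

In the other direction, Theorems 2, 5 and 7 give polynomial time $I^\gamma$-tests for every fixed $\gamma>0$. The last of these is randomized and restricts the tolerance, in a way that our hard instances satisfy. Thus, under Gap-ETH, polynomial time reaches every fixed power of $I$ and no subpolynomial factor. These algorithms check a given design; they do not optimize over designs.

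## 2 Literature review

Liu, Lisser and Chen (2022) derived deterministic reformulations of distributionally robust chance constrained geometric programs for several uncertainty sets. Valli et al. (2026) developed neurodynamic solution methods for such models, again with uncertain coefficients.

The closest earlier work concerns parametrically robust geometric programs. Hsiung et al. (2008) asked whether these programs have tractable reformulations, and proposed piecewise linear approximations for polyhedral and ellipsoidal uncertainty. Chassein and Goerigk (2019) proved co-NP hardness for polyhedral uncertainty. Chandrasekaran and Shah (2013) found exact reformulations for structured uncertainty, and Saab et al. (2018) gave further safe approximations. We know of no earlier result excluding a constant factor for ellipsoids, or for the moment and divergence sets studied here.

Under a normal distribution, (1) involves sums of correlated lognormal variables. Asmussen et al. (2011) gave estimators of their tail probabilities that are efficient as the threshold grows with the other data fixed. Section 5 concerns complexity uniformly over the data. It uses the reduction of a divergence ball to a modified risk level, due to Hu and Hong (2013) and Jiang and Guan (2016).

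Several tools come from elsewhere. Reductions of subexponential size were used for quasi-polynomial lower bounds by Barak et al. (2012) and Aaronson et al. (2014). The preference of concave functions of squared coordinates for sign vectors is familiar from hardness results for operator norms (Briët et al., 2017). Kushilevitz and Mansour (1993) showed that small-bias sets preserve averages of functions with small Fourier $\ell_1$ norm. The algorithms use Maurey's sampling argument (Pisier, 1981) and the estimator of Karp and Luby (1983). Quasi-polynomial algorithms for the related problem of finding the mode of a Gaussian kernel density estimate appear in Lee et al. (2021) and Luo et al. (2023).

The new construction is Proposition 1. It encodes a maximum cut problem in the fourth-order term of a product of hyperbolic cosines, whose second-order term is constant on spheres. The product is then replaced by a short posynomial. Its violating points can be randomized so that their first two moments reveal nothing about the cut. This lets one construction serve all three groups of uncertainty sets.

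## 3 Uncertainty sets with ellipsoidal support

An affine change of $\xi$ can be absorbed into $b_i$ and $v_i$, so each uncertainty set is stated in normalized form. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** $\mathcal F$ consists of all distributions supported on $\{\xi:|\xi|\le1\}$.

Here $V(s)=0$ if $g\le s$ on the ball, and $V(s)=1$ otherwise. This is the robust constraint of Hsiung et al. (2008).

### 3.1 Individual chance constraints case

We start from a known result.

**Lemma 1.** Under either hypothesis, there are an integer $\Delta$ and a rational $\eta\in(0,1]$ for which the following problem has the corresponding lower bound. Given a loopless $\Delta$-regular multigraph with $n$ vertices and edge set $E$, and an integer $0\le U\le|E|$, distinguish between two cases:

- *large cut*: some cut leaves at most $U$ edges uncut;
- *small cut*: every cut leaves at least $U+\eta n$ edges uncut.

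Under Gap-ETH, this cannot be done in time $O(2^{c_0n})$ for some $c_0>0$. Under ETH, it cannot be done in time $\exp(O(n^\vartheta))$ for any $\vartheta<1$.

*Proof.* The reductions of Papadimitriou and Yannakakis (1991) from gap 3-SAT to bounded degree maximum cut have linear size. For Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) they apply directly. For ETH, first apply the sparsification lemma (Impagliazzo et al., 2001) and the PCP theorem with polylogarithmic blow-up (Dinur, 2007). To obtain regularity, take two copies of the graph and join each vertex to its twin by enough parallel edges. This exactly doubles the minimum number of uncut edges. $\square$

**Proposition 1.** There are positive constants $\lambda_0,c_1,c_2,C_1$ with the following property. Take an instance of Lemma 1 and $\lambda\le\lambda_0$ such that $1/\lambda$ is a positive integer and $c_1\lambda^4n\ge3$. Put

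$$d=2n,\qquad \alpha_0=\exp(c_1\lambda^4n),\qquad \sigma=c_2\lambda^2\le1.$$

One can construct, in time polynomial in $I$, a function $G(y)=\sum_{i=1}^I\exp(b+v_i^\top y)$ on $\mathbb R^d$ with rational data of $O(\log n)$ bits each and

$$\lambda n\le\log I\le C_1\lambda n,\tag{2}$$

such that:

(a) in the small cut case, $G(y)\le1$ whenever $|y|^2\le(1+\sigma)d$;

(b) in the large cut case, there is a random vector $Y\in\{-1,1\}^d$ with $\mathbb EY=0$, $\mathbb EYY^\top=\mathrm{Id}$ and $G(Y)>\alpha_0$ almost surely.

*Proof.* **Step 1: a product of hyperbolic cosines.** Define $\psi$ on $[0,\infty)$ by

$$\log\cosh s=s^2/2-\psi(s^2).$$

Then $\psi(0)=0$ and $\psi'(u)=\frac12(1-\tanh\sqrt u/\sqrt u)$. Hence $\psi$ is nonnegative, increasing and convex. The inequality $\tanh s\ge s-s^3/3$ for $s\geq 0$ gives $\psi(u)\le u^2/12$. Near zero, $\psi$ is analytic and equals $u^2/12+O(u^3)$.

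Consider the orthogonal matrix and the function

$$H=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\qquad \Psi(z)=\sum_{l=1}^4\psi\big(\lambda^2(Hz)_l^2\big).$$

Let $\varsigma\in\{-1,1\}^4$. If the product of its entries is $-1$, then $H\varsigma$ is a sign vector. Otherwise $H\varsigma$ has one entry $\pm2$ and three zeros. Therefore

$$\tfrac1{12}\|H\varsigma\|_4^4=\begin{cases}1/3,&\text{if the product is }-1,\\4/3,&\text{if the product is }+1.\end{cases}\tag{3}$$

The function $\lambda^{-4}\Psi(z)$ is at most $\|Hz\|_4^4/12$, and converges to it uniformly on bounded sets as $\lambda\to0$. We can thus fix $\rho,\lambda_0\in(0,1)$ such that $\psi''\ge1/8$ on $[0,2\lambda_0^2]$ and, for every sign vector $\varsigma$,

$$\lambda^{-4}\Psi(z)\ge\tfrac1{12}\|H\varsigma\|_4^4-\eta/\Delta\qquad\text{if }\lambda\le\lambda_0,\ \|z-\varsigma\|_\infty\le\rho.\tag{4}$$

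Set $A=\lceil22\Delta/\rho^2\rceil$, $D=A+\Delta$, $c_1=\eta/8$ and $c_2=\eta/(4D)$.

Give vertex $i$ the two coordinates $y_i$ and $y_{n+i}$. For an edge $e=ij$, write $y_e=(y_i,y_{n+i},y_j,y_{n+j})$. A sign vector $y$ defines the cut $x_i=y_iy_{n+i}$. The edge $e$ is cut exactly when the product of the entries of $y_e$ is $-1$.

Let $By$ be the concatenation of $A$ copies of $y$ and of the vectors $Hy_e$, $e\in E$. It has $m=Dd$ entries, and regularity gives $|By|^2=D|y|^2$. Define

$$\Lambda(y)=\sum_{l=1}^m\log\cosh\big(\lambda(By)_l\big)=\frac{D\lambda^2}{2}|y|^2-A\sum_{j=1}^d\psi(\lambda^2y_j^2)-\sum_{e\in E}\Psi(y_e),\tag{5}$$

$$\Lambda_0=\frac{D\lambda^2d}{2}-Ad\,\psi(\lambda^2)-\lambda^4\Big(\frac{|E|}3+U\Big).$$

**Step 2: the large cut case.** Let $x\in\{-1,1\}^n$ leave at most $U$ edges uncut. Take independent uniform signs $Y_0,Y_1,\dots,Y_n$, and put $Y_{n+i}=Y_0x_iY_i$. The coordinates of $Y=(Y_1,\dots,Y_{2n})$ are, up to fixed signs, distinct nonempty products of independent signs. They are therefore centered and uncorrelated. The cut defined by $Y$ is $\pm x$, so (3) and (5) give

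$$\Lambda(Y)\ge\Lambda_0.\tag{6}$$

**Step 3: the small cut case.** First let $|y|^2=d$. Call coordinate $j$ bad if $|y_j^2-1|>\rho$, and let $n_b$ be the number of bad coordinates. Convexity and the bound on $\psi''$ give

$$\psi(\lambda^2y_j^2)\ge\psi(\lambda^2)+\lambda^2\psi'(\lambda^2)(y_j^2-1)+\frac{\lambda^4\rho^2}{16}\mathbf 1_{\{j\text{ bad}\}}.$$

The linear terms sum to zero. By the choice of $A$,

$$A\sum_j\psi(\lambda^2y_j^2)\ge Ad\,\psi(\lambda^2)+\tfrac43\Delta\lambda^4n_b.\tag{7}$$

Round $y$ to a nearest sign vector. Its cut leaves at least $U+\eta n$ edges uncut. Inequality (4) applies to every edge without a bad coordinate, since $||y_j|-1|\le|y_j^2-1|$. At most $\Delta n_b$ edges contain a bad coordinate, and for these we use $\Psi\ge0$. Since $|E|=\Delta n/2$, we obtain

$$\sum_e\Psi(y_e)\ge\lambda^4\Big(\frac{|E|}3+U+\eta n-\frac{\eta n}2-\frac43\Delta n_b\Big).\tag{8}$$

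Together, (5), (7) and (8) give $\Lambda(y)\le\Lambda_0-\eta\lambda^4n/2$.

Shrinking $y$ cannot increase $\Lambda$. Dilating it by a factor at most $\sqrt{1+\sigma}$ increases $\Lambda$ by at most $\sigma D\lambda^2d/2=\eta\lambda^4n/4$, because $\psi$ is increasing. Consequently,

$$\Lambda(y)\le\Lambda_0-2c_1\lambda^4n\qquad\text{if }|y|^2\le(1+\sigma)d.\tag{9}$$

**Step 4: reducing the number of monomials.** Expanding $e^\Lambda$ gives $2^m$ monomials, which is too many. Alon et al. (1992) construct, for every integer $\ell\geq1$ and in time polynomial in $m$ and $2^\ell$, a multiset $S\subset\{-1,1\}^m$ of size $4^\ell$ with the following property: every nonempty product of distinct coordinates has average at most $m2^{-\ell}$ in absolute value over $S$.

Take $\ell=\lceil\log_2m\rceil+\lceil3\lambda m\rceil+1$ and $I=4^\ell$. Then $m2^{-\ell}\le\frac12e^{-2\lambda m}$. The condition $c_1\lambda^4n\ge3$ implies $\log m=O(\lambda n)$, so (2) holds.

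Let $|y|^2\le2d$ and $z=\lambda By$. Then $\|z\|_1\le\sqrt m\,|z|\le2\lambda m$. For $\omega\in S$,

$$e^{\omega^\top z}=e^{\Lambda(y)}\prod_{l=1}^m(1+\omega_l\tanh z_l).$$

Expanding the product and averaging over $S$ yields

$$\Big|e^{-\Lambda(y)}\frac1I\sum_{\omega\in S}e^{\omega^\top z}-1\Big|\le\frac12e^{-2\lambda m}\prod_l(1+|z_l|)\le\frac12.\tag{10}$$

Choose a multiple $b$ of $1/4$ with $b+\log I+\Lambda_0-2c_1\lambda^4n\in[-2,-1]$, and set

$$G(y)=\sum_{\omega\in S}\exp(b+\lambda\omega^\top By).$$

In the small cut case, (9) and (10) give $G\le\frac32e^{-1}<1$ on the required ball. In the large cut case, (6) and (10) give $G(Y)\ge\frac12\exp(2c_1\lambda^4n-2)>\alpha_0$. $\square$

**Theorem 1.** Given Assumption 1 and any fixed rational $\epsilon\in(0,1)$, individual chance constraints are hard, in the sense of (H1) and (H2).

*Proof.* Choose a rational $\tau$ with $d\le\tau^2\le(1+\sigma)d$, and put $g(\xi)=G(\tau\xi)$. Proposition 1 gives $V(1)=0$ in the small cut case and $V(\alpha_0)=1$ in the large cut case. Any $\alpha$-test with $\alpha\le\alpha_0$ therefore distinguishes them. Its input has length at most $I\operatorname{poly}(n)$, so $\log L=O(\lambda n)$.

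For (H1), choose $\lambda$ with $C_1\gamma/c_1\le\lambda^3\le8C_1\gamma/c_1$. This choice is admissible for small $\gamma$ and large $n$, and (2) gives $I^\gamma\le\alpha_0$. The construction and the supposed test together take time

$$\exp\big(O(\lambda n+c\gamma^{-1/3}\lambda n)\big)=\exp\big(O((\gamma^{1/3}+c)n)\big).$$

This contradicts Lemma 1 if $c$ and $\gamma_0$ are small. Only instances with large $I$ are used, so the argument also excludes a polynomial time $I^{o(1)}$-test.

For (H2), choose $3/(4-p)<\vartheta<1/q$ and $\lambda=1/\lceil n^{1-\vartheta}\rceil$. Then $\log I=\Theta(n^\vartheta)$ and $\log\alpha_0=\Theta(n^{4\vartheta-3})$. Since $4\vartheta-3>p\vartheta$, we have $\alpha_0\ge\exp(\log^pI)$ for large $n$. The total time is $\exp(O(n^{q\vartheta}))$ with $q\vartheta<1$, again contradicting Lemma 1. $\square$

The last two paragraphs apply to any instances of length $I\operatorname{poly}(n)$, computable from $G$ in polynomial time, that satisfy

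$$\text{small cut}\Rightarrow V(1)\le\epsilon,\qquad \text{large cut}\Rightarrow V(\alpha_0)\ge\epsilon+\delta.\tag{11}$$

For the other uncertainty sets, it therefore suffices to establish (11) for small $\lambda$.

### 3.2 Joint chance constraints case

Put $u_i=v_i/|v_i|$, with an arbitrary unit vector if $v_i=0$. For an integer $h\ge1$, let $\mathcal A_h$ be the set of averages of $h$ of these vectors, with repetition allowed. It has at most $I^h$ elements. Set

$$\beta=h^{-1/2},\qquad P(R)=\{x:w^\top x\le R|w|\text{ for all }w\in\mathcal A_h\}.$$

**Lemma 2.** Let $f(x)=\log\sum_i\exp(b_i+v_i^\top x)$, summed over any nonempty subset of the monomials. Let $R>0$ and $f^*=\max_{|x|\le R}f(x)$. Then:

(a) $f\ge f^*-\beta\log I$ at the origin or at a point $Rw/|w|$ with $0\ne w\in\mathcal A_h$;

(b) $f\le f^*+\beta\log I$ on $P(R)$.

*Proof.* By scaling, take $R=1$. For a probability vector $\pi$, write

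$$\chi=\sum_i\pi_i(b_i-\log\pi_i),\qquad \bar v=\sum_i\pi_iv_i,\qquad \nu=\sum_i\pi_i|v_i|.$$

The Gibbs variational formula is $f(x)=\max_\pi(\chi+\bar v^\top x)$. Since $b_i+|v_i|\le f^*$, every $\pi$ satisfies

$$\chi+|\bar v|\le f^*,\qquad \chi+\nu\le f^*+\log I.\tag{12}$$

If $\nu>0$, draw $h$ independent indices with probabilities $\pi_i|v_i|/\nu$, and let $w$ be the average of their unit vectors. Then

$$\nu\,\mathbb Ew=\bar v,\qquad \nu\,\mathbb E|w|\le\sqrt{|\bar v|^2+\beta^2(\nu^2-|\bar v|^2)}\le(1-\beta)|\bar v|+\beta\nu.\tag{13}$$

If $\nu=0$, these relations hold for any $w$.

For (b), choose $\pi$ optimal at $x\in P(R)$. Then $f(x)=\chi+\nu\,\mathbb E[w^\top x]\le\chi+\nu\,\mathbb E|w|$, and (12) and (13) give the claim.

For (a), choose $\pi$ optimal at a maximizer of $f$ on the ball. Then $\chi+|\bar v|=f^*$, and so $\nu-|\bar v|\le\log I$. If $\bar v=0$, the origin works. Otherwise, (13) shows that some nonzero outcome $w$ satisfies

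$$\frac{\bar v^\top w}{|w|}\ge\frac{\mathbb E[\bar v^\top w]}{\mathbb E|w|}\ge\frac{|\bar v|^2}{|\bar v|+\beta\log I}\ge|\bar v|-\beta\log I.$$

The variational formula completes the proof. $\square$

**Remark 1.** We describe algorithms with exact real operations and leave slack for rounding. Polynomially many bits suffice, since $\log g$ has Lipschitz constant $\max_i|v_i|\le2^{O(L)}$. Very short averages need not be normalized: discarding those with $|w|\le\mu$ weakens part (a) by at most $\mu\max_i|v_i|$.

**Theorem 2.** Given Assumption 1 and $\gamma\in(0,1]$, joint chance constraints have a deterministic $I^\gamma$-test with running time $L^{O(1/\gamma^2)}$. It either finds an interior point of the ball with $g>1$ or certifies that $g\le I^\gamma$ on the ball.

*Proof.* Take $h=\lceil4/\gamma^2\rceil$ and evaluate $g$ at the points of Lemma 2(a), moved slightly into the interior. Applying the lemma to each $g_k$ shows that the best value is at least $I^{-2\gamma/3}\max_{|x|\le1}g(x)$. Compute this value accurately enough to certify either that it exceeds $1$ or that it is at most $I^{\gamma/3}$. Reject in the first case and accept in the second. $\square$

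Theorem 2 is a direct use of Maurey's method. We need it as a subroutine in Section 4.

### 3.3 Relation to the spectral norm of tensors

For a symmetric $N\times N\times N$ tensor $T$, write $T_w$ for the matrix $T(w,\cdot,\cdot)$. Its spectral norm is $\|T\|=\max_{|w|=|y|=1}y^\top T_wy$.

**Theorem 3.** Given Assumption 1, suppose that individual constraints have an $\exp(\log^pI)$-test with running time $\exp(O(\log^qL))$, where $0<p<1$ and $1\le q<(3-p)/2$. Then, for some $\mu>0$, a randomized algorithm approximates $\|T\|$ within a factor $1+O(N^{-\mu})$ for every rational symmetric $T$. Its running time is $\exp(O(N^{1-\mu}))$ times a polynomial in the length of $T$.

*Proof.* Let $\omega,\omega'$ be independent and uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$. The moments of this distribution give

$$\mathbb Ee^{\omega^\top z}=e^{|z|^2/2}\,\mathbb E\prod_{j=0}^{X-1}(1+2j/N)^{-1},$$

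where $X$ is Poisson with mean $|z|^2/2$. The product lies between $e^{-X(X-1)/N}$ and $1$. Jensen's inequality therefore yields

$$\frac{|z|^2}2-\frac{|z|^4}{4N}\le\log\mathbb Ee^{\omega^\top z}\le\frac{|z|^2}2.\tag{14}$$

Assume first that $\|T\|\le1$. Then $\Sigma=\mathrm{Id}+T_\omega/\sqrt N$ satisfies $0\preceq\Sigma\preceq2\,\mathrm{Id}$. The vector $v=(\omega,\Sigma^{1/2}\omega')$ is centered and satisfies $|v|^2\le3N$. Put $Z(x)=\mathbb Ee^{v^\top x}$, so that $Z\ge1$.

Let $x=(w,y)$ with $|x|\le R\le\sqrt N$. We have $\frac12y^\top\Sigma y=\frac12|y|^2+\omega^\top z$, where $z=T(\cdot,y,y)/(2\sqrt N)$ and $|z|\le R^2/(2\sqrt N)$. Apply (14) first to $\omega'$ and then to $\omega$:

$$\log Z(x)=\frac{|y|^2+|w+z|^2}2+O\Big(\frac{R^4}N\Big)=\frac{|x|^2}2+\frac{y^\top T_wy}{2\sqrt N}+O\Big(\frac{R^4}N\Big).$$

The convex function $Z$ attains its maximum over the ball on the sphere. There, the maximum of $|w||y|^2$ is $2R^3/(3\sqrt3)$. Hence

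$$\log\max_{|x|\le R}Z(x)=\frac{R^2}2+\frac{R^3\|T\|}{3\sqrt{3N}}+O\Big(\frac{R^4}N\Big).\tag{15}$$

Draw $I=\lceil e^{4R\sqrt N}\rceil$ independent copies $v_i$ of $v$, and let $\widehat Z(x)=I^{-1}\sum_ie^{v_i^\top x}$. Expanding the exponential gives

$$\mathbb E\sup_{|x|\le R}|\widehat Z-Z|\le\sum_{j\ge1}\frac{R^j}{j!}\,\mathbb E\Big\|\frac1I\sum_iv_i^{\otimes j}-\mathbb Ev^{\otimes j}\Big\|_F\le\frac{e^{R\sqrt{3N}}}{\sqrt I}.$$

Thus $Z/2\le\widehat Z\le2Z$ on the ball, except with probability $O(e^{-R\sqrt N/4})$. This remains true when the data are rounded to polynomially many bits.

Apply the test to $e^{-s}\widehat Z(R\xi)$ for the integers $s$ from $-1$ to $2N$. This determines the left side of (15) up to $\log^pI+O(1)$. Choose $2/(3-p)<\vartheta<1/q$ and $R=\lceil N^{\vartheta-1/2}\rceil$. We obtain $\|T\|$ in time $\exp(O(N^{q\vartheta}))$, with additive error

$$O\big(N^{2-(3-p)\vartheta}+N^{\vartheta-1}\big).$$

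Both exponents are negative.

For a general nonzero $T$, first scale it so that its Frobenius norm lies in $[1/2,1]$. Double it as long as the estimate is below $1/4$. For large $N$ this preserves $\|T\|\le1$ and stops after $O(\log N)$ rounds. The final additive error is then also a relative error. $\square$

**Remark 2.** In time $\exp(O(N^{1-\mu}))$, the algorithm of Bhattiprolu et al. (2017) guarantees only a factor that is a power of $N$. The conclusion of Theorem 3 would also solve detection in tensor principal component analysis, at a large constant multiple of the statistical threshold, in that time. This would contradict the low-degree prediction described by Kunisky et al. (2019). That prediction is unproved, and we do not derive the exponent $3/2$ from ETH.

## 4 Uncertainty sets with first two order moments

**Assumption 2.** $\mathcal F=\{F:\mathbb E_F\xi=0,\ \operatorname{Cov}_F\xi\preceq\mathrm{Id}\}$.

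Both theorems in this section also hold, with the same proofs, when the covariance equals $\mathrm{Id}$.

### 4.1 Individual chance constraints case

**Theorem 4.** Given Assumption 2 and any fixed rational $\epsilon\in(0,1)$, individual chance constraints are hard.

*Proof.* For small $\lambda$ we have $(1+\sigma)\epsilon\le1$. Put $\delta=\sigma\epsilon/2$, choose a rational $\tau$ with $\epsilon+\delta\le\tau^2\le(1+\sigma)\epsilon$, and let $g(\xi)=G(\tau\xi)$.

In the small cut case, Proposition 1(a) and Markov's inequality give, for every $F\in\mathcal F$,

$$\mathbb P_F(g>1)\le\mathbb P_F\big(\tau^2|\xi|^2>(1+\sigma)d\big)\le\frac{\tau^2}{1+\sigma}\le\epsilon.$$

In the large cut case, let $\xi=Y/\tau$ with probability $\tau^2$ and $\xi=0$ otherwise. By Proposition 1(b), this vector has mean zero and covariance $\mathrm{Id}$. Hence $V(\alpha_0)\ge\tau^2\ge\epsilon+\delta$, which proves (11). $\square$

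In (H1), the relative tolerance $\delta/\epsilon$ is a constant of order $\gamma^{2/3}$. The hardness therefore does not come from asking for very accurate probabilities.

### 4.2 Joint chance constraints case

**Theorem 5.** Given Assumption 2 and $\gamma\in(0,1]$, joint chance constraints have a deterministic $I^\gamma$-test with running time $L^{O(1/\gamma^2)}$.

*Proof.* For a symmetric matrix $Q$ of order $d+1$, write $Q[z]=(z^\top,1)Q(z^\top,1)^\top$. Moment duality (Isii, 1962) gives

$$V(s)=\inf\{\operatorname{tr}Q:\ Q\succeq0,\ Q[z]\ge1\text{ whenever }g(z)>s\}\tag{16}$$

when the covariance equals $\mathrm{Id}$. The value is the same under Assumption 2, because $\mathbb E_FQ[\xi]\le\operatorname{tr}Q$ for every $F\in\mathcal F$ and $Q\succeq0$.

Let $\mu=\delta/(4(d+1))$, and consider the bounded convex set

$$\mathcal C=\{Q:\ Q\succeq\mu\,\mathrm{Id},\ \operatorname{tr}Q\le\epsilon+3\delta/4,\ Q[z]\ge1\text{ whenever }g(z)>1\}.$$

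If $V(1)\le\epsilon$, then (16) has a feasible matrix $Q_0$ with trace at most $\epsilon+\delta/4$. In that case $\mathcal C$ contains the Frobenius ball of radius $\mu/2$ around $Q_0+\frac32\mu\,\mathrm{Id}$.

Run the ellipsoid method on $\mathcal C$ (Grötschel et al., 1988). At a query $Q$, first check the eigenvalue and trace conditions, and return a cut if either fails. If both hold, the set $\{z:Q[z]\le1\}$ is an ellipsoid. It contains the origin in its interior, since $Q[0]\le\operatorname{tr}Q\le1-\delta/4$. Apply Theorem 2 on this ellipsoid. There are two outcomes.

- We find $z$ with $Q[z]<1$ and $g(z)>1$. The inequality for this $z$ separates $Q$ from $\mathcal C$.
- We certify that $g\le I^\gamma$ on the ellipsoid. Then (16) gives $V(I^\gamma)\le\operatorname{tr}Q<\epsilon+\delta$, and we accept.

After polynomially many cuts, the volume of the current localizing ellipsoid is smaller than that of a ball of radius $\mu/2$. This proves $V(1)>\epsilon$, and we reject. $\square$

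## 5 Uncertainty sets with a normal reference distribution

Let $\mathbb P_0$ be the standard normal distribution on $\mathbb R^d$, and let $\bar\Phi$ be the upper tail function of $N(0,1)$.

**Assumption 3.** $\mathcal F=\{F:D_{KL}(F\|\mathbb P_0)\le\kappa\}$, where $\kappa\ge0$ is rational.

The case $\kappa=0$ is an ordinary chance constraint with normal exponents or lognormal coefficients.

Since $g$ is convex, a subgradient at any point $x$ with $g(x)>s$ provides a half-space through $x$ on which $g>s$. Thus

$$g(x)>s\quad\Longrightarrow\quad\mathbb P_0(g>s)\ge\bar\Phi(|x|).\tag{17}$$

### 5.1 Individual chance constraints case

**Theorem 6.** Given Assumption 3, individual chance constraints are hard in each of the following settings:

(i) $\epsilon\in(0,1)$ is a fixed rational and $\kappa$ is part of the input;

(ii) $\kappa=0$, $\delta=\epsilon$, and $\epsilon$ is part of the input.

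In the hard instances, $(\kappa+\epsilon)/\delta$ and $\log(1/\epsilon)$ are polynomial in $\log I$.

*Proof.* Take $\tau=\lceil24/(\sigma\epsilon)\rceil$ in (i) and $\tau=\lceil24/\sigma\rceil$ in (ii). Put $g(\xi)=G(\xi/\tau)$ and $R=\tau\sqrt d$.

In the small cut case, $g>1$ implies $|\xi|>\sqrt{1+\sigma}\,R$. The bound $\mathbb P_0(|\xi|>\sqrt d+s)\le e^{-s^2/2}$ then gives

$$\mathbb P_0(g>1)\le\exp\big(-(1+3\sigma/4)R^2/2\big).\tag{18}$$

In the large cut case, (17) gives

$$\mathbb P_0(g>\alpha_0)\ge\bar\Phi(R)\ge e^{-(R+2)^2/2}\ge\exp\big(-(1+\sigma/4)R^2/2\big).\tag{19}$$

For (ii), the two bounds differ by the factor $e^{\sigma R^2/4}\ge4$. Choose a power of two $\epsilon$ such that both $\epsilon$ and $2\epsilon$ lie between them. This proves (11).

For (i), consider an event $\Omega$ with $\mathbb P_0(\Omega)=e^{-z}$, $z>0$. Then

$$\min\{1,\kappa/z\}\le\sup_{F\in\mathcal F}\mathbb P_F(\Omega)\le(\kappa+\log2)/z.\tag{20}$$

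The upper bound follows from the data processing inequality for the indicator of $\Omega$. For the lower bound, the mixture $(1-\theta)\mathbb P_0+\theta\,\mathbb P_0(\cdot\mid\Omega)$ has divergence at most $\theta z$ by convexity.

Set $\kappa=\epsilon(1+\sigma/2)R^2/2$ and $\delta=\sigma\epsilon/5$. Since $\epsilon\sigma R^2/8\ge\log2$, inequalities (18) and (20) give $V(1)\le\epsilon$ in the small cut case. In the large cut case, for small $\lambda$, (19) and (20) give

$$V(\alpha_0)\ge\epsilon\,\frac{1+\sigma/2}{1+\sigma/4}\ge\epsilon+\delta.$$

Finally, $R$ and $1/\sigma$ are polynomial in $n$. By (2) and $c_1\lambda^4n\ge3$, we have $n=O(\log^{4/3}I)$. This proves the last assertion. $\square$

In particular, under ETH, the $(1-\epsilon)$-quantile of a sum of correlated lognormal variables cannot be approximated within a constant factor in time polynomial in the data length and $\log(1/\epsilon)$.

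### 5.2 Joint chance constraints case

**Theorem 7.** Given Assumption 3 and $\gamma\in(0,1]$, joint chance constraints have a randomized $I^\gamma$-test with error probability at most $1/3$ and running time

$$\big(L+(\kappa+\epsilon)/\delta\big)^{\operatorname{poly}(1/\gamma)}.$$

*Proof.* **Reduction to $\kappa=0$.** The worst-case probability of an event of $\mathbb P_0$-probability $y$ is

$$W(y)=\max\{x:D_{KL}(\operatorname{Ber}(x)\|\operatorname{Ber}(y))\le\kappa\}.$$

Indeed, data processing gives the upper bound, and a density that is constant on the event and on its complement attains it. The function $W$ is continuous, nondecreasing and concave, with $W(0)=0$ and $W(1)=1$.

Define $\epsilon'$ by $W(\epsilon')=\epsilon$. Then $W(y)\le\epsilon$ implies $y\le\epsilon'$, while $W(y)\ge\epsilon+\delta$ implies $y\ge\epsilon'(1+\delta/\epsilon)$. Also $\log(1/\epsilon')\le\kappa/\epsilon+\log(e/\epsilon)$. We may therefore assume $\kappa=0$, keeping the ratio $\epsilon/\delta$ unchanged.

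**Choice of parameters.** Choose $h$, polynomial in $1/\gamma$, such that $\beta=h^{-1/2}$ satisfies $(eI^3/\beta)^\beta\le I^{\gamma/2}$. Put $J=(8I^h\epsilon/\delta)^{1/\beta}$.

If $\epsilon\ge1/(4J)$, direct sampling with $O(\delta^{-2})$ points is a test within the claimed time. Otherwise, define $0<r<R<R'$ by

$$\bar\Phi(r)=2J\epsilon,\qquad\bar\Phi(R)=2\epsilon,\qquad\bar\Phi(R')=\delta/(4I^h).$$

The concave function $\log\bar\Phi$ decreases by $\log J$ on $[r,R]$ and by $\beta\log J$ on $[R,R']$. Hence

$$R'-R\le\beta(R-r).\tag{21}$$

Evaluate $g$ at the points of Lemma 2(a) for radius $R$. If one value exceeds $1$, then (17) gives $V(1)\ge2\epsilon$, and we reject. Otherwise $g\le I^\beta$ on the ball of radius $R$.

**Locating the remaining violations.** Let $\Omega=\bigcup_i\{x:u_i^\top x>r\}$. We claim that

$$g\le I^{\gamma/2}\quad\text{on }P(R')\setminus\Omega.\tag{22}$$

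Call monomial $i$ long if $|v_i|(R-r)\ge\log(I/\beta)$, and short otherwise. Every monomial is at most $I^\beta$ on the ball of radius $R$. Outside $\Omega$, each long monomial is therefore at most $\beta I^{\beta-1}$, and their sum is at most $\beta I^\beta$.

By (21), the sum of the short monomials of any $g_k$ is at most $I^\beta(I/\beta)^\beta$ on the ball of radius $R'$. By Lemma 2(b), it is at most $I^{2\beta}(I/\beta)^\beta$ on $P(R')$. The two contributions total at most $(eI^3/\beta)^\beta$, which proves (22).

The complement of $P(R')$ has probability at most $I^h\bar\Phi(R')=\delta/4$. Consequently, $\theta=\mathbb P_0(\Omega\cap\{g>1\})$ satisfies

$$V(I^{\gamma/2})-\delta/4\le\theta\le V(1).\tag{23}$$

**Estimation.** Choose $i$ uniformly, and draw $\xi$ from $\mathbb P_0$ conditioned on $u_i^\top\xi>r$. The Karp–Luby variable

$$\frac{2IJ\epsilon\,\mathbf 1_{\{g(\xi)>1\}}}{\#\{j:u_j^\top\xi>r\}}$$

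has mean $\theta$ and lies in $[0,2IJ\epsilon]$. An average of $O((IJ\epsilon/\delta)^2)$ independent copies estimates $\theta$ within $\delta/4$ with probability at least $3/4$. Accept exactly when this average is at most $\epsilon+3\delta/8$. By (23), this is the required test. $\square$

## Conclusion

We have determined, under Gap-ETH, the factors within which a geometric chance constraint with random exponents can be checked in polynomial time. For ellipsoidal support and for moment information, every factor $I^\gamma$ is achievable and no factor $I^{o(1)}$ is. The same holds for normal reference distributions with polynomially bounded $(\kappa+\epsilon)/\delta$, when both the algorithms and the hypothesis are randomized. Under Gap-ETH, the scenario lists used for random exponents by Liu, Lisser and Chen (2022) thus cannot in general be replaced by these uncertainty sets in a polynomial time solution method, even with a subpolynomial loss.

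Taking $\gamma$ of order $1/\log I$ in Theorems 2, 5 and 7 gives quasi-polynomial tests for every fixed factor greater than one, under the same restrictions. By (H2), ETH rules out polynomial time for these factors. The powers of the logarithm in our upper and lower bounds do not match. We also leave open whether ETH alone gives the exponent $3/2$, and whether allowing a large constant factor in the risk level makes the problem polynomial.
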